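# Limits of Utility and Mean-Equity Models for Discrete Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair allocations are commonly generated by maximizing a sum of concave utilities, by maximizing an ordered weighted average, or by a bicriteria mean-equity model. In discrete problems these schemes miss some fair solutions. We determine how much they can miss. For $m$ services with outcomes in $\{0,\dots,r\}$, utility maximization generates exactly the allocations that stay fair whenever the system is replicated. For $m\ge4$ and $r\ge2$, the number of replicas needed in the worst case is $\max\{m,r\}^{(1+o(1))\min\{m-2,r-1\}}$. Nevertheless, utility maximization is almost complete for systems of independent subsystems with at most $s$ services each, and for some coupled systems. Every allocation is dominated by a utility maximizer once $O(s\log\log r)$ services have been compensated. This order is optimal for $s\ge4$ and $m\ge s\log_2 r$, and we find the corresponding order for an arbitrary set of outcome values. In contrast, ordered weighted averages and the fairly consistent mean-equity models may all require compensation of a constant fraction of the services.

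**Key Words.** Multiple Criteria, Fairness, Lorenz Dominance, Replication, Discrepancy.

## 1 Introduction

An allocation of resources among many services is regarded as fair when no attainable allocation is better in the sense of generalized Lorenz dominance (Kostreva and Ogryczak, 1999). Ogryczak (2005) described two multiple criteria models, of ordered outcomes and of ordered targets, which yield all the fair solutions of a discrete problem. He also analyzed three simpler schemes: maximization of a sum of concave utilities, the Ordered Weighted Averaging (OWA) of Yager (1988), and bicriteria mean-equity models. The first two are the weighted sums of the target criteria and of the ordered outcome criteria, respectively. His results give conditions under which the simpler schemes produce *only* fair solutions. We ask how far they are from producing *all* of them. In linear programming models the OWA scheme misses nothing (Kostreva and Ogryczak, 1999), so we study discrete models.

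An alternative fails to maximize any concave utility exactly when a mixture of alternatives dominates it (Fishburn, 1974; Bawa et al., 1985). In resource allocation, a mixture with rational weights is an ordinary allocation in a replicated system, much as in the theory of Debreu and Scarf (1963). We determine the worst-case number of replicas. It is $1$ for up to three services, $\Theta(r^{m-2})$ for a fixed number $m\ge4$ of services with outcomes in $\{0,\dots,r\}$, and $m^{(1+o(1))m}$ when $r=m$. The role of ill-conditioned integer matrices here is similar to that in the work of Alon and Vũ (1997).

A scheme that misses a solution may still come close to it. For systems made of independent subsystems, the standard tool is the Shapley–Folkman theorem (Starr, 1969; Aubin and Ekeland, 1976). Grandoni et al. (2014) give a counterpart for matroids. Applied to $r$ targets, these results leave an error of up to $r$ subsystems. The grouping technique of Karmarkar and Karp (1982) brings errors of this kind down to order $\log r$, and Eisenbrand, Pálvölgyi and Rothvoß (2013) connected such rounding with the discrepancy of permutations.

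We combine grouping with the concavity of the target criteria. The total compensation then has a bound that depends only on the subsystem size and the range of outcomes. The number of its recipients is logarithmic in the number of *scales* among the outcome values, which gives $\log\log r$ on a uniform grid. For subsystems with at least four services we obtain a matching lower bound from the three permutations of Newman, Neiman and Nikolov (2012). We know of no earlier tight bounds for either the replication or the compensation problem.

Section 2 recalls the dominance relation and its link with utility functions. Section 3 treats replication, and Section 4 treats compensation. Section 5 shows that no comparable guarantee holds for OWA or for the mean-equity models, even if the weights or the inequality measure are chosen to suit the desired solution.

## 2 Fairness and utility

Consider $m$ services and a nonempty set $Y\subset V^m$ of attainable outcome vectors, where $V=\{v_0<\dots<v_r\}$ and $r\ge1$. Larger outcomes are better, and we identify allocations with their outcome vectors. Let $\bar\theta_k(\mathbf y)$ be the sum of the $k$ smallest coordinates of $\mathbf y$. For a real target $\tau$ put
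$$h_\tau(\mathbf y)=\sum_{i=1}^m\min\{y_i,\tau\}.$$
Weak fair dominance has two equivalent descriptions (Ogryczak, 2005, Sections 4 and 5):
$$\mathbf z\succeq_e\mathbf y\iff\bar\theta_k(\mathbf z)\ge\bar\theta_k(\mathbf y)\ \ \forall k\iff h_\tau(\mathbf z)\ge h_\tau(\mathbf y)\ \ \forall\tau. \tag{1}$$
The dominance is *strict* if $\mathbf z$ is not a permutation of $\mathbf y$. A vector $\mathbf y\in Y$ is *fair* if no member of $Y$ strictly dominates it. It is *utility optimal* if it maximizes $\sum_iu(y_i)$ over $Y$ for some strictly increasing and strictly concave $u$. Every utility optimal vector is fair.

Encode $\mathbf y$ by the 0–1 vector $\chi(\mathbf y)$ with $\chi(\mathbf y)_{iv}=1$ iff $y_i=v$, and let $P$ be the convex hull of $\chi(Y)$. A point $\pi\in P$ assigns to each service a probability distribution on $V$. Let $\nu_\pi$ be the sum of these distributions, and put
$$h_\tau(\pi)=\int\min\{v,\tau\}\,d\nu_\pi(v).$$
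This quantity is linear in $\pi$. As a function of $\tau$ it is concave, nondecreasing and piecewise linear, with breakpoints in $V$.

Up to additive constants, the restrictions to $V$ of strictly increasing and strictly concave functions are exactly the functions $\sum_{k=1}^rw_k\min\{v,v_k\}$ with all $w_k>0$. Further, a point of a polytope is Pareto-optimal for finitely many linear criteria iff it maximizes a weighted sum of them with positive weights (Isermann, 1974). For the criteria $h_{v_1},\dots,h_{v_r}$ on $P$ this gives two facts.

- **(F1)** A vector $\mathbf y\in Y$ is utility optimal iff $\chi(\mathbf y)$ is Pareto-optimal in $P$.
- **(F2)** If $\pi$ is Pareto-optimal in $P$, then all the vertices of the smallest face containing $\pi$ represent utility optimal vectors.

## 3 Replicated systems

In this section $V=\{0,\dots,r\}$. A system of $t$ independent replicas has the attainable set $Y^t$, and $\mathbf y^t$ denotes the allocation that uses $\mathbf y$ in every replica. If $\mathbf y$ is utility optimal, then so is $\mathbf y^t$, which is therefore fair for all $t$.

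Let $T(m,r)$ be the least number with the following property: for every $Y\subset V^m$ and every $\mathbf y\in Y$ that is not utility optimal, $\mathbf y^t$ is unfair for some $t\le T(m,r)$. We write
$$n=\max\{m,r\},\qquad d=\min\{m-2,\,r-1\}.$$

A probability vector $\lambda$ on $Y$ *covers* $\mathbf y$ if $\sum_{\mathbf z}\lambda_{\mathbf z}h_\tau(\mathbf z)\ge h_\tau(\mathbf y)$ for all $\tau$. It *improves* $\mathbf y$ if, in addition, some inequality is strict. By (F1), an improving $\lambda$ exists iff $\mathbf y$ is not utility optimal. By (1), an improving $\lambda$ with $t\lambda$ integral exists iff $\mathbf y^t$ is unfair.

Let $b_0<\dots<b_q$ be the distinct outcomes of $\mathbf y$, and let $H_j(\mathbf z)=h_{b_j}(\mathbf z)-h_{b_j}(\mathbf y)$. Then $\lambda$ covers $\mathbf y$ iff it is supported on vectors with all outcomes at least $b_0$ and
$$\sum_{\mathbf z}\lambda_{\mathbf z}H_j(\mathbf z)\ge0\qquad\text{for }j=1,\dots,q. \tag{2}$$
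Indeed, $h_\tau(\mathbf y)$ is linear between consecutive $b_j$ and constant beyond $b_q$, while every $h_\tau(\mathbf z)$ is concave and nondecreasing. This is the finite test of Dentcheva and Ruszczyński (2003).

**Theorem 1** *If $m\le3$, then $T(m,r)=1$. If $m\ge4$ and $r\ge2$, then*
$$T(m,r)\le(mr/d)^d\le(2n)^d.$$

**Proof.** Let $m\le3$, and suppose that $\lambda$ improves a fair vector $\mathbf y$. Consider $\mathbf z$ in the support of $\lambda$ with $H_q(\mathbf z)\ge0$. Then $\bar\theta_1(\mathbf z)\ge\bar\theta_1(\mathbf y)$ and
$$\bar\theta_m(\mathbf z)\ge h_{b_q}(\mathbf z)\ge\bar\theta_m(\mathbf y),\qquad\bar\theta_{m-1}(\mathbf z)\ge h_{b_q}(\mathbf z)-b_q\ge\bar\theta_{m-1}(\mathbf y).$$
Thus $\mathbf z\succeq_e\mathbf y$, and by fairness $\mathbf z$ is a permutation of $\mathbf y$. Hence $H_q\le0$ on the whole support. Its average is nonnegative, so the support consists of permutations of $\mathbf y$. This is a contradiction.

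Now let $m\ge4$ and $r\ge2$, and let $\mathbf y$ admit an improving $\lambda$. If $q=0$, then a member of its support already strictly dominates $\mathbf y$. So assume $1\le q\le d+1$, and let $\Lambda$ be the polytope of covering probability vectors.

If some inequality (2) is strict somewhere on $\Lambda$, choose a vertex $\lambda$ at which it is strict. Otherwise choose any improving vertex $\lambda$. One exists because a convex combination of covering vectors that do not improve $\mathbf y$ does not improve it either.

Let the support $S$ of $\lambda$ have $p+1$ elements. Since $\lambda$ is a vertex, the row of ones and the tight rows of (2), restricted to $S$, have rank $p+1$. In the first case this gives $p\le q-1$. In the second case, $p=q$ would allow a small perturbation of $\lambda$ making all of (2) strict, which is impossible. So $p\le d$ in both cases. If $p=0$, one replica suffices.

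Otherwise select $p$ tight rows, with targets $\tau_1<\dots<\tau_p$, which together with the row of ones form a nonsingular integer matrix $G$. By Cramer's rule, $t\lambda$ is integral for $t=|\det G|$. Put $\tau_0=b_0$ and
$$\gamma_i(\mathbf z)=\frac{h_{\tau_i}(\mathbf z)-h_{\tau_{i-1}}(\mathbf z)}{\tau_i-\tau_{i-1}}\qquad\text{for }i=1,\dots,p.$$
By concavity, the points $\gamma(\mathbf z)$ lie in the simplex $m\ge\gamma_1\ge\dots\ge\gamma_p\ge0$, whose volume is $m^p/p!$. As $h_{\tau_0}=mb_0$ on $S$, row operations give
$$t=p!\,\operatorname{vol}\big(\operatorname{conv}\gamma(S)\big)\prod_{i=1}^p(\tau_i-\tau_{i-1})\le(mr/p)^p.$$
The last expression increases with $p\le d$, because $mr/d>4$. Finally, $mr/(m-2)\le2r$ and $mr/(r-1)\le2m$, so $mr/d\le2n$. □

Thus, with three services, utility maximization generates every fair solution. From four services on, the exponent in Theorem 1 cannot be improved.

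**Theorem 2** *Let $m\ge4$ and $r\ge2$. Then $T(m,r)=n^{(1+o(1))d}$ as $n\to\infty$. Moreover, $T(m,r)=\Theta(r^{m-2})$ for fixed $m$, and $T(m,r)=\Theta(m^{r-1})$ for fixed $r$.*

**Proof.** The upper bounds follow from Theorem 1. For the lower bounds we use vectors $\mathbf y$ whose outcomes occupy the levels $b_j=jw$, $j=0,\dots,q$, where $w=\lfloor r/q\rfloor$. Call $[b_{j-1},b_j]$ the $j$-th gap.

To an alternative $\mathbf z$ with outcomes in $[0,b_q]$ assign its *trade* $\mathbf a\in\mathbb Z^q$, given by $a_j=H_j(\mathbf z)-H_{j-1}(\mathbf z)$. Raising an outcome by one unit within gap $j$ adds the unit vector $\mathbf e_j$ to the trade, and lowering it subtracts $\mathbf e_j$. Put
$$U(\mathbf a)=\sum_{j=1}^q(q+1-j)a_j,$$
which is the sum of all the partial sums of $\mathbf a$.

For an allocation in $Y^t$, let $\mathbf a$ be the total of its trades. By (2), the allocation weakly dominates $\mathbf y^t$ iff all the partial sums of $\mathbf a$ are nonnegative. In that case
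$$|a_j|\le U(\mathbf a)\qquad\text{for all }j. \tag{3}$$
If $\mathbf a$ is a positive multiple of $\mathbf e_q$, then the dominance is strict. In both constructions below, $Y$ consists of $\mathbf y$ and one alternative for each listed trade. We denote by $t_l$ the number of replicas that use the trade $\mathbf a^l$.

*Case 1: $d$ is fixed.* Let $q=d+1$, and place at least $g=\lfloor m/(q+1)\rfloor$ services on each level. Put $B=\lfloor gw/(q+1)\rfloor$. Then $B=\Omega(n)$, and we may assume $B\ge2$. Take the trades
$$\begin{aligned}\mathbf a^0&=-\mathbf e_1+q\,\mathbf e_q,\\ \mathbf a^l&=B\mathbf e_l-\mathbf e_{l+1}-\big(B(q+1-l)-(q-l)\big)\mathbf e_q\qquad\text{for }1\le l\le q-2,\\ \mathbf a^{q-1}&=B\mathbf e_{q-1}-(2B-1)\mathbf e_q.\end{aligned}$$
All the entries are at most $gw$ in absolute value. A positive $j$-th entry is realized by raising services from $b_{j-1}$, and a negative one by lowering services from $b_j$. A level has to move in both directions only for $\mathbf a^0$ with $q=2$. Then $r=2$ and $g\ge3$, so there are enough services.

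The total trade has $a_j=Bt_j-t_{j-1}$ for $j<q$, and $U(\mathbf a)=t_{q-1}$. The choice $t_l=B^{q-1-l}$ gives $\mathbf a=\mathbf e_q$, so $\mathbf y$ is not utility optimal.

Conversely, consider any allocation that strictly dominates $\mathbf y^t$. If $t_{q-1}=0$, then (3) forces all $t_l=0$, which is impossible. Hence $t_{q-1}\ge1$. By (3) and downward induction,
$$t_{j-1}\ge Bt_j-t_{q-1}\ge(B-1)t_j .$$
Therefore $t\ge(B-1)^d=\Omega(n^d)$. This proves both statements with a fixed parameter.

*Case 2: $d\to\infty$.* Fix $0<\eta<1/10$, and put
$$q=\lfloor(1-5\eta)\min\{m,r\}\rfloor,\quad k=\lceil\eta\min\{m,r\}\rceil,\quad N=q-k,\quad g=\lfloor\eta^3m\rfloor,\quad B=gw.$$
Place one service on each level below $b_N$ and three on each level above it. The remaining services, at least $3\eta m-2$ of them, are placed on $b_N$. With $\mathbf e_0=\mathbf 0$, take the trades
$$\begin{aligned}\mathbf a^l&=\mathbf e_l-B(\mathbf e_{l+1}+\dots+\mathbf e_N)+\boldsymbol\rho^l\qquad\text{for }0\le l<N,\\ \mathbf a^N&=\mathbf e_N-\mathbf e_{N+1}-\mathbf e_q,\end{aligned}$$
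together with the *exchanges* $\pm w(\mathbf e_l-\mathbf e_{l+1}-\mathbf e_q)$ for $N<l<q$. Here $\boldsymbol\rho^l$ is supported on the gaps $N+1,\dots,q$, and it is chosen so that $U(\mathbf a^0)=1$ and $U(\mathbf a^l)=0$ for $l\ge1$. The exchanges also have $U=0$.

These trades can be realized as follows. An exchange moves three services to neighboring levels, and $\mathbf a^N$ moves three services by one unit. For $\mathbf a^l$ with $l<N$, lower $g$ services from $b_N$ to $b_l$, and if $l\ge1$ raise the service on $b_{l-1}$ by one unit.

The required value $U(\boldsymbol\rho^l)$ is an integer between $0$ and $Bq(q+1)/2$. Raising a service from $b_N$ to $b_q$ unit by unit increases $U$ by $wk(k+1)/2$, in steps of at most $k$. Raise services from $b_N$ in this way for as long as the required value is not exceeded. This uses at most $g(q/k)^2+1\le\eta m+1$ services, which are available for large $m$, and leaves a remainder $x<k$. If $x>0$, raise one service from $b_{q-x}$ by one unit.

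The total trade now satisfies $U(\mathbf a)=t_0$ and
$$a_j=t_j-B(t_0+\dots+t_{j-1})\qquad\text{for }j=1,\dots,N.$$
Take $t_0=w$, and define $t_1,\dots,t_N$ by $a_1=\dots=a_N=0$. All these multiplicities are divisible by $w$, so exchanges can cancel the coordinates $N+1,\dots,q-1$ in turn. The result is $w\mathbf e_q$. Hence $\mathbf y$ is not utility optimal.

Conversely, consider any allocation that strictly dominates $\mathbf y^t$. If $t_0=0$, then $\mathbf a=\mathbf 0$ by (3), so $t_1=\dots=t_N=0$. All the outcomes then lie on the levels, and $\mathbf a=\mathbf 0$ means that they are distributed as in $\mathbf y^t$. This contradicts strictness. Hence $t_0\ge1$, and (3) gives $t_j\ge(B-1)(t_0+\dots+t_{j-1})$. Therefore $t\ge B^N$.

For large $d$ we have $B\ge\eta^3n/4$ and $N\ge(1-7\eta)d$. Since $\eta$ is arbitrary, $T(m,r)\ge n^{(1-o(1))d}$.

Every sequence with $n\to\infty$ has a subsequence falling under one of the two cases, which completes the proof. □

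## 4 Utility aggregations and compensation

We return to an arbitrary value set $V$ and ask how close utility optimal vectors come to a given $\mathbf y$. A *compensation* is a vector $\mathbf c\ge\mathbf 0$. Its *amount* is $\sum_ic_i$, and its *recipients* are the services with $c_i>0$. We seek a utility optimal $\mathbf z$ and a small compensation with $\mathbf z+\mathbf c\succeq_e\mathbf y$. Both the utility function and the choice among its maximizers may depend on $\mathbf y$.

Call $Y$ *$s$-local* if the endpoints of each edge of $P$ differ in at most $s$ outcomes. If $Y$ is a product of independent subsystems with at most $s$ services each, then $P$ is a product of polytopes, so $Y$ is $s$-local.

A shared budget is also covered. Suppose that each alternative of each subsystem consumes an integer amount between $0$ and $W\ge1$ of one common limited resource. Then $Y$ is $2Ws$-local. To see this, note that each edge of $P$ is the image of an edge of the 0–1 polytope of feasible choices. Along such an edge, list the changes of consumption in the subsystems that switch, and orient the edge so that their sum is $\sigma\ge0$. No proper nonempty sublist has its sum in $[0,\sigma]$, since swapping it would give another feasible pair with the same midpoint. So if there are several terms, they are nonzero and $\sigma<W$. They can then be ordered with all partial sums in $(-W,W]$. The partial sums preceding the successive terms are distinct, so there are at most $2W$ terms.

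The relevant parameter of $V$ is its *number of scales* $L(V)$. This is the largest $L$ for which there exist $b<x_1<\dots<x_L$ in $V$ with
$$x_{j+1}-b\ge2(x_j-b)\qquad\text{for }j=1,\dots,L-1. \tag{4}$$
For instance, $L(\{0,\dots,r\})=\lfloor\log_2r\rfloor+1$. For $1\le s\le m$ put
$$D=v_r-v_0,\qquad\ell=\min\{L(V),\,m/s\}.$$

**Theorem 3** *Let $Y\subset V^m$ be $s$-local. For every $\mathbf y\in Y$ there exist a utility optimal $\mathbf z\in Y$ and a compensation $\mathbf c$ with $\mathbf z+\mathbf c\succeq_e\mathbf y$, such that $\mathbf c$ has amount at most $16sD$ and at most $8s(\log_2\ell+6)$ recipients.*

**Proof.** For a face $F$ of $P$, let $I(F)$ be the set of services whose outcome is not the same at all the vertices of $F$. The direction space of $F$ has a basis consisting of edge directions, so
$$|I(F)|\le s\dim F. \tag{5}$$

Choose a Pareto-optimal $\pi^0\in P$ with $h_\tau(\pi^0)\ge h_\tau(\mathbf y)$ for all $\tau$. Put
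$$L=L(V),\qquad K=8s(\log_2\ell+4),\qquad k=\lfloor K+16s\rfloor.$$
If $k<m$, let $b$ be the least element of $V$ with $\nu_{\pi^0}((-\infty,b])\ge K+8s$. Otherwise let $b=v_r$.

Cover the elements of $V$ above $b$ by intervals $[x,\,b+2(x-b))$, each time taking for $x$ the least uncovered element. The left ends satisfy (4), so at most $L$ intervals are used.

*Rounding.* Start with $\pi^0$ and the smallest face containing it. We perform one round for each $p=2^j,2^{j-1},\dots,2$, where $j$ is sufficiently large. Round $p$ begins with a point $\pi$ in a face $F$ of dimension at most $8p$.

Let $\nu$ be the part of $\nu_\pi$ contributed by the services in $I(F)$. By (5), its mass is at most $\min\{8ps,m\}$. Select the following targets, at most $3p$ in all:

- $p-1$ quantiles of $\nu$, so that every open interval free of them has $\nu$-mass at most $\min\{8s,m/p\}$;
- the points $v_0+iD/p$ for $i=1,\dots,p$;
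- the point $b$ and, if $p\ge L$, the left ends of $\lfloor p/L\rfloor$ equal parts of each covering interval.

Consider the points of $F$ that agree with $\pi$ in $h_\tau$ at these targets, and also in the masses given to $(-\infty,b)$ and $(-\infty,b]$. They form a nonempty polytope cut from $F$ by at most $3p+2\le4p$ equations. Any of its vertices $\pi'$ lies in a face of $F$ of dimension at most $4p$. This point and this face begin the next round.

We estimate the loss in one round. There is none at $v_0$ or at the targets. Let $\tau\in V$ lie strictly between two consecutive such points $\tau'<\tau''$. Only the services in $I(F)$ matter. Their contribution to $h_\tau(\pi')$ is concave in $\tau$, so it lies above its chord over $[\tau',\tau'']$. This chord is the same for $\pi$ and $\pi'$.

The function $\tau\mapsto\min\{v,\tau\}$ equals its own chord unless $\tau'<v<\tau''$, and then it exceeds the chord by at most $\tau-\tau'$. Hence
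$$h_\tau(\pi)-h_\tau(\pi')\le\min\{8s,m/p\}\,(\tau-\tau').$$
By the choice of targets, $\tau-\tau'\le D/p$. For $\tau>b$ we also have $\tau-\tau'\le\min\{1,2L/p\}(\tau-b)$. So the loss is at most $8sD/p$, and for $\tau>b$ it is at most $8s\min\{1,2\ell/p\}(\tau-b)$. Summed over all the rounds, these bounds give at most $8sD$ and $8s(\log_2\ell+3)(\tau-b)$, respectively.

The last face has dimension at most $8$. Move to any of its vertices $\chi(\mathbf z)$. By (F2), $\mathbf z$ is utility optimal, and by (5) this move affects at most $8s$ services. It therefore changes $h_\tau$ by at most $8sD$, changes $h_\tau-h_b$ by at most $8s(\tau-b)$ for $\tau\ge b$, and changes each of the two preserved masses by at most $8s$.

For $E(\tau)=h_\tau(\pi^0)-h_\tau(\mathbf z)$ we obtain
$$E(\tau)\le16sD\quad\forall\tau,\qquad\qquad E(\tau)\le E(b)+K(\tau-b)\quad\forall\tau\ge b. \tag{6}$$
These inequalities extend from $V$ to real $\tau$ by piecewise linearity. Moreover, if $k<m$, then $\mathbf z$ has at most $k$ outcomes below $b$ and at least $K$ outcomes not exceeding $b$.

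*Compensation.* Let $J$ consist of the $\min\{k,m\}$ services with the smallest outcomes in $\mathbf z$. Put $c_i=(\omega-z_i)_+$ for $i\in J$ and $c_i=0$ otherwise, where $\omega$ is chosen to make the amount equal to $16sD$. We claim that $h_\tau(\mathbf z+\mathbf c)\ge h_\tau(\pi^0)$ for all $\tau$.

If $\tau\ge\omega$, the compensation raises $h_\tau$ by $16sD$, and (6) applies. Let $\tau<\omega$. If $k\ge m$ or $\tau\le b$, then $h_\tau(\mathbf z+\mathbf c)=m\tau$, which is the largest possible value. In the remaining case the compensation raises $h_\tau$ by
$$\sum_{i\in J}(\tau-z_i)_+\ \ge\ K(\tau-b)+mb-h_b(\mathbf z)\ \ge\ K(\tau-b)+E(b)\ \ge\ E(\tau).$$
The claim follows, and (1) gives $\mathbf z+\mathbf c\succeq_e\mathbf y$. □

The order $sD$ of the amount cannot be reduced in general. Take the alternatives $(0,0,5,5)$, $(1,1,2,2)$ and $(0,1,2,4)$, with each coordinate repeated $g$ times, so that $s=4g$ and $D=5$. The third alternative is fair, but its utility is always below the average of the other two. The targets $1$ and $4$ show that reaching it from either of them costs at least $g=sD/20$.

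The same example is the building block for a lower bound on the number of recipients. We need the following orders of Newman, Neiman and Nikolov (2012). Split a set of $3^q$ elements into three equal parts $A,B,C$. The first order lists the parts as $A,B,C$, the second as $C,A,B$, and the third as $B,C,A$. Within each part, the $j$-th order follows the $j$-th order defined recursively.

Given signs $\varepsilon_i=\pm1$, let $\sigma$ be their sum. Let $S_j$ be the largest sum of signs over an initial segment, possibly empty, of the $j$-th order. The next inequality is a form of their result, and we include a proof for completeness.

**Lemma 1** *For every choice of signs, $\Phi:=S_1+S_2+S_3-\frac32\sigma+\frac12|\sigma|\ge q+2$.*

**Proof.** For $q=0$ both signs give $\Phi=2$. For $q\ge1$ let $a,b,c$ be the sums of signs over $A,B,C$. These numbers and $\sigma$ are odd. Let $\Phi_A$ be the value of $\Phi$ for the part $A$. The parts preceding $A$ in the three orders contribute $b+2c$ in total, so
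$$\Phi-\Phi_A\ge\tfrac12\big(c-b+|\sigma|-|a|\big).$$
The same holds after any cyclic renaming of the parts. By induction, it suffices to find a renaming that makes the right side at least $1$.

If $\sigma>0$, the right side equals $c+\min\{a,0\}$. Rename so that either $a,c>0$ or $c$ is the only positive sum. The value is then $c$ or $\sigma-b$, respectively.

If $\sigma<0$, the right side equals $-b-\max\{a,0\}$. Rename so that either $a,b<0$ or $b$ is the only negative sum. The value is then $-b$ or $c-\sigma$, respectively. All four values are at least $1$. □

**Theorem 4** *There are absolute constants $\kappa>0$ and $\ell_0$ with the following property. For every $V$, $m$ and $s\ge4$ with $\ell\ge\ell_0$, there exist a product $Y\subset V^m$ of subsystems with at most $s$ services each, and a fair $\mathbf y\in Y$, such that whenever $\mathbf z$ is utility optimal and $\mathbf z+\mathbf c\succeq_e\mathbf y$, the compensation $\mathbf c$ has at least $\kappa s\log_2\ell$ recipients. This holds regardless of its amount.*

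**Proof.** Let $g=\lfloor s/4\rfloor$, and let $t=3^q$ be the largest power of three not exceeding $\sqrt\ell$. Take every $\lceil\log_24t\rceil$-th term of a longest sequence (4). For large $\ell$ this yields elements $b<x_1<\dots<x_{3t+2}$ of $V$ with
$$x_{j+1}-b\ge4t(x_j-b).$$

Index $t$ subsystems by the elements of the three orders, and assign to them distinct levels as follows:

- $\alpha_i\in\{x_1,\dots,x_t\}$, increasing along the first order;
- $\beta_i\in\{x_{t+1},\dots,x_{2t}\}$, decreasing along the second order;
- $\gamma_i\in\{x_{2t+1},\dots,x_{3t}\}$, decreasing along the third order.

Put $\delta'=x_{3t+1}$ and $\delta=x_{3t+2}$. Subsystem $i$ has the alternatives
$$(\alpha_i,\alpha_i,\delta,\delta),\qquad(\beta_i,\beta_i,\gamma_i,\gamma_i),\qquad(\alpha_i,\beta_i,\gamma_i,\delta'),$$
with each coordinate repeated $g$ times. This uses $4gt\le m$ services. Each remaining service forms a subsystem with the fixed outcome $b$.

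Let $\mathbf y^*$ use the third alternative everywhere, and let $\mathbf y$ be a fair vector with $\mathbf y\succeq_e\mathbf y^*$. Under any strictly increasing utility, the third alternative is worse than the average of the first two. So a utility optimal $\mathbf z$ uses only the first two. Put $\varepsilon_i=1$ where it uses the first and $\varepsilon_i=-1$ where it uses the second.

Let $\tau\in\{x_1,\dots,x_{3t+1}\}$, and let $N_\tau$ count the outcomes that are at least $\tau$. By the separation of the levels, every $\mathbf w\in Y$ satisfies
$$N_\tau(\mathbf w)\le\frac{h_\tau(\mathbf w)-mb}{\tau-b}\le N_\tau(\mathbf w)+g.$$
One recipient raises $h_\tau$ by at most $\tau-b$. Since $\mathbf z+\mathbf c\succeq_e\mathbf y^*$, the number of recipients is at least $N_\tau(\mathbf y^*)-N_\tau(\mathbf z)-g$. With brackets denoting indicators,
$$N_\tau(\mathbf y^*)-N_\tau(\mathbf z)=g\sum_{i=1}^t\varepsilon_i\big([\alpha_i<\tau]-[\beta_i<\tau]-[\gamma_i<\tau]\big).$$

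As $\tau$ varies, the last sum runs through all the initial segment sums of the first two orders, and through those of the third order decreased by $\sigma$. Its maximum is therefore $G=\max\{S_1,S_2,S_3-\sigma\}$. As $S_3\ge0$, we have $G\ge-\sigma$. Lemma 1 now gives
$$3G\ge S_1+S_2+S_3-\sigma\ge q+2+\min\{\sigma,0\}\ge q+2-G.$$
So there are at least $g(G-1)\ge g(q-2)/4$ recipients. Finally, $g\ge s/7$ and $q\ge\frac12\log_3\ell-1$. □

**Corollary 1** *For $s\ge4$ and $\ell\ge\ell_0$, the worst-case number of recipients over all $s$-local sets $Y\subset V^m$ is $\Theta(s\log\ell)$, with absolute constants. In particular, it is $\Theta(s\log\log r)$ for $V=\{0,\dots,r\}$ with $r$ large and $m\ge s\log_2r$.*

The spacing of the values matters as well as their number. The set $\{0,1,2,4,\dots,2^{r-1}\}$ has as many elements as $\{0,\dots,r\}$, but for $m\ge sr$ it gives the order $s\log r$.

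## 5 Inequality measures and ordered averages

The ordered outcome and ordered target models have the same Pareto-optimal solutions. One might therefore expect Theorem 3 to hold also for weighted sums of the ordered outcome criteria. We show that it fails for a much wider class of functions.

Let $\mu$ denote the mean outcome and let $\mathbf e=(1,\dots,1)$. Consider any $M:\mathbb R^m\to\mathbb R$ such that
$$\mathbf z\succeq_e\mathbf y\ \Rightarrow\ M(\mathbf z)\ge M(\mathbf y),\qquad M(\lambda\mathbf y+a\mathbf e)=\lambda M(\mathbf y)+a\quad\text{for }\lambda\ge0,\ a\in\mathbb R. \tag{7}$$
Every OWA with nonincreasing nonnegative weights summing to one satisfies (7). So does $\mu-\alpha\varrho$, whenever the inequality measure $\varrho$ is positively homogeneous, translation invariant and fairly $\alpha$-consistent. This covers Corollary 2 and all the measures in Table 1 of Ogryczak (2005).

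We say that $M$ *generates* an attainable vector $\mathbf z$ if no attainable vector has both a larger $\mu$ and a larger $M$. This includes all the maximizers of $M$ and all the efficient solutions of the bicriteria model $(\mu,M)$.

**Theorem 5** *Consider $t$ independent subsystems, each with the alternatives*
$$\mathbf y=(1,8,8),\qquad\mathbf p=(4,4,18),\qquad\mathbf q=(0,13,13).$$
*The allocation $\mathbf y^t$ is fair. If $\mathbf z$ is generated by any $M$ satisfying (7) and $\mathbf z+\mathbf c\succeq_e\mathbf y^t$, then the compensation $\mathbf c$ has amount greater than $t/18$ and more than $t/144$ recipients.*

**Proof.** Suppose that $\mathbf z$ uses $\mathbf p$ or $\mathbf q$ in exactly $j$ subsystems. Then $h_8(\mathbf z)=17t-j$. Thus $\mathbf y^t$ is the unique maximizer of $h_8$, and so it is fair. A compensation reaching it from $\mathbf z$ needs amount at least $j$ and at least $j/8$ recipients. It remains to show that $\mathbf z$ is not generated when $j\le t/18$.

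For such $\mathbf z$, both $\mathbf p^t$ and $\mathbf q^t$ have mean $26/3>\mu(\mathbf z)$. If $M(\mathbf z)\le3$, then $M(\mathbf p^t)\ge M(4\mathbf e)=4>M(\mathbf z)$.

Let $M(\mathbf z)>3$. The vector $2\mathbf z-3\mathbf e$ has $t-j$ blocks $(-1,13,13)$, and each of its other blocks is $(5,5,33)$ or $(-3,23,23)$. For $\tau\ge0$, replacing a block of the first kind by $\mathbf q$ raises $h_\tau$ by $1$. Replacing a block of either other kind lowers $h_\tau$ by at most $17$. Hence
$$h_\tau(\mathbf q^t)-h_\tau(2\mathbf z-3\mathbf e)\ge t-18j\ge0.$$
For $\tau<0$ the value $h_\tau(\mathbf q^t)=3t\tau$ is the largest possible. So $\mathbf q^t\succeq_e2\mathbf z-3\mathbf e$, and (7) gives $M(\mathbf q^t)\ge2M(\mathbf z)-3>M(\mathbf z)$. In both cases $\mathbf z$ is not generated. □

This system is $3$-local and has six outcome values. By Theorem 3, utility maximization reaches each of its allocations with a compensation bounded independently of $t$. For the whole class (7), both the amount and the number of recipients needed to reach $\mathbf y^t$ grow linearly with the number of services.

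## 6 Conclusions

We have measured how far three standard fair allocation schemes are from generating all the fair solutions of a discrete problem. On integer grids, the solutions missed by utility maximization are those that lose their fairness under replication, and Theorems 1 and 2 give the sharp exponent of the number of replicas. For $s$-local problems, a utility maximizer reaches any allocation with a compensation of amount $O(sD)$. For $s\ge4$ and large $\ell$, the worst-case number of recipients is $\Theta(s\log\ell)$. Whether this number can grow without bound for $s=2$ or $s=3$ remains open.

No choice of OWA weights or of an inequality measure within the class (7) gives a similar guarantee. Hence the two multiple criteria models, although equivalent, behave very differently once their criteria are combined by weights.
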